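# Low-Rank GANs in the LQG Setting: the Price of a Slow Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic GAN of Feizi, Farnia, Ginart and Tse fits a rank-$r$ linear generator to Gaussian data $\mathcal N(0,K)$ in $\mathbb R^d$. Its min-max solution is PCA, and its gradient flow is globally stable when $r=d$ and $K=I$. We study how much of this survives when $r<d$ and the generator is free to change its range. Let $\eta$ be the discriminator's learning rate divided by the generator's. We prove three results. (1) If $\eta$ times the mean of the top $r$ eigenvalues of $K$ is below one, the generated distribution fails to converge from almost every initialization. The constant one is optimal for every $r<d$. (2) For every $K$, small $\eta$ and almost every initialization, the time average of the generated covariance approaches the *full* matrix $K$ up to $O(\eta)$, and the average training objective is $O(\eta)$. Yet if PCA explains less than a quarter of the variance, the average Wasserstein error exceeds that of the zero generator. (3) For $K=I$, $r=1$ and every $\eta<1$, we find the long-run behavior exactly: the generator rotates forever, and its variance converges to $d/(1+\eta(d-1))$.

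## 1 Introduction

A generative adversarial network (GAN) is specified by a min-max problem and trained by letting both players follow their gradients. Training need not reach the min-max solution. Feizi, Farnia, Ginart and Tse [1] proposed a benchmark in which the two can be compared: linear generators, quadratic loss and Gaussian data (LQG). Their *quadratic GAN* has PCA as its min-max solution. They prove that its gradient flow is globally stable for a full-rank generator and identity covariance [1, Theorem 4].

For a low-rank generator they show that training can fail, because a constraint tying the ranges of the two players freezes both ranges [1, Theorem 5]. They also argue informally that a full-rank discriminator, which makes the constraint unnecessary, does not help. This leaves several questions. Is failure typical, or confined to exceptional initializations? Does the generator at least stay near PCA? If not, what does it learn? We answer these questions for slow discriminators.

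### 1.1 An Example

Take the covariance $K=I/\sqrt{32}$ in dimension $32$, as in the first experiments of [1]. Train a rank-one generator $g$ with equal learning rates. By Theorem 3 below, from almost every initialization $\|g\|^2$ converges to
$$\frac{32}{1+31/\sqrt{32}}\approx 4.94$$
times its PCA value, while the direction of $g$ keeps turning at an asymptotically constant speed. The error curve flattens out, although the generator has no limit and stays far from every optimal one.

### 1.2 Results

We proceed in three steps. First, we show that convergence below an explicit learning-rate threshold would require the flow to expand volume faster than a bounded system can. Convergence is therefore a probability-zero event (Theorem 1). With equal learning rates, this covers every $r<d$ and every positive definite covariance of unit Frobenius norm, the normalization used in [1]. The threshold is exact for isotropic data (Proposition 1).

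Second, we identify what is learned instead. For any covariance, a sufficiently slow discriminator makes the generator sweep through all $d$ directions, so that its time average matches the data (Theorem 2). This yields a lower bound on the average error that can approach twice the error of PCA.

Third, we solve the isotropic rank-one case for every ratio below the threshold (Theorem 3). The solution shows that the bounds of the second step are tight.

### 1.3 Prior Work

Related work falls into three groups.

(1) *Instability of GANs.* The closest result is due to Zhu, Jiao and Tse [2]. They prove that alternating gradient descent for the GAN formulation of PCA is not locally asymptotically stable, attribute this to a duality gap, and design a different, stable architecture. Local instability does not rule out convergence from almost every initialization, and it gives no bound on the long-run error. Our results address both points. Farnia and Ozdaglar [3] show that GANs may have no Nash equilibrium. Oscillations in other linear-generator models appear in [4, 5], and local convergence under a fast discriminator is studied in [6]. Theorem 2 is a Gaussian counterpart of the cycling among modes observed by Metz et al. [7].

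(2) *Volume and time averages.* Liouville's formula has been used to prove recurrence [8] and chaos [9] in games, and almost-everywhere convergence in control theory [10]. We borrow this idea. Time averages of no-regret play approach mixed equilibria [11]. That theory does not apply here, since the generator follows gradients over a nonconvex set of covariances. Indeed, Theorem 2 fails for some initializations.

(3) *Lattices and food chains.* Theorem 3 uses the classical correspondence between Jacobi matrices and the Volterra lattice [12, 13]. The logarithmic part of our Lyapunov function is of the kind used for Lotka–Volterra food chains [14], and plays the role of the log-determinants in [1].

## 2 The Low-Rank Quadratic GAN

Throughout, $1\le r<d$, and $K\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. It may be a population or a sample covariance. Put
$$\tau=\operatorname{tr}K,\qquad \tau_r=\lambda_1+\dots+\lambda_r.$$
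We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\{M,N\}=MN+NM$.

### 2.1 Objective and Training Flow

The generator is a matrix $G\in\mathbb R^{d\times r}$. The discriminator is an invertible matrix $H\in\mathbb R^{d\times d}$. Define
$$U=GG^T,\quad A=HH^T,\quad B=A^{-1},\quad Z=BG,\quad u=\operatorname{tr}U,\quad b=\operatorname{tr}B.$$
The objective of [1] is
$$J=\operatorname{tr}[(I-A)K]-\operatorname{tr}[(B-I)U].$$
We study the flow
$$\dot G=-\tfrac12\nabla_GJ=Z-G,\qquad \dot H=\tfrac\eta2\nabla_HJ=\eta(ZZ^T-K)H,\tag{1}$$
where $\eta>0$. This is the small-step limit of alternating $s_G$ generator steps with $s_D$ discriminator steps, for $\eta=s_D/s_G$. The Lyapunov computation in [1] concerns this flow with $\eta=1$. Multiplying $K$ by a constant is equivalent to multiplying $\eta$ by that constant and rescaling $G$. "Almost every" refers to Lebesgue measure on $(G(0),H(0))$.

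The error of a generator is
$$\mathcal E(G)=W_2^2\big(\mathcal N(0,K),\mathcal N(0,U)\big)=\tau+u-2\|K^{1/2}G\|_{\rm nuc}.$$
If $\Pi$ projects onto the range of $G$, the nuclear norm here is at most $\|K^{1/2}\Pi\|\,\|G\|\le\sqrt{\tau_ru}$. Hence
$$\mathcal E(G)\ge\tau-\tau_r+(\sqrt u-\sqrt{\tau_r})^2.\tag{2}$$
PCA has error $\tau-\tau_r$, and $G=0$ has error $\tau$.

### 2.2 Basic Estimates

Let $\Gamma=A-\eta U$. From (1) and $AZ=G$,
$$\dot A=\eta\{ZZ^T-K,A\},\qquad \dot U=ZG^T+GZ^T-2U,\qquad \dot\Gamma=\eta\big(2U-\{K,A\}\big).\tag{3}$$
In particular, $(G,A)$ evolves autonomously. We write $\overline f=\frac1T\int_0^Tf\,dt$, and $o(1)$ refers to $T\to\infty$ along a fixed trajectory.

**Lemma 1.**

(a) *Solutions exist for all $t\ge0$. The state space $\{(G,A):A\succ0\}$ is a countable union of bounded, open, forward-invariant sets. If $\eta\le1/(2\lambda_d)$, then eventually $\|A\|+\eta u\le C$, where $C$ depends only on $K$.*

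(b) *For every continuous $f:(0,\infty)\to[0,\infty)$,*
$$\overline{\operatorname{tr}Z^Tf(A)Z}\le\overline{\operatorname{tr}Kf(A)}+o(1).$$
*In particular, $\overline{\|Z\|^2}\le\tau+o(1)$.*

(c) *If $\varphi$ is $C^1$ and $|\varphi|\le m$ on $[s,T]$, then*
$$\Big|\int_s^Tb\,\dot\varphi\,dt\Big|\le m\Big(2b(s)+4\eta\lambda_1\int_s^Tb\,dt\Big).$$

Proofs not given in the text are in the appendix.

## 3 Instability

A generator that settles in a subspace leaves the other directions uncovered. In those directions $A$ decays and $B$ grows, so the equation $\dot G=(B-I)G$ becomes strongly expanding. The next lemma limits how much expansion a typical trajectory can undergo.

**Lemma 2.** *For almost every initialization, as $T\to\infty$ through the integers,*
$$\overline{b\,\big(r-\eta\langle Z,G\rangle\big)}\le rd+\eta(d+2)\tau+o(1).\tag{4}$$

*Proof.* On symmetric matrices, the linear map $X\mapsto PXQ+Q^TXP^T$ has trace $\operatorname{tr}P\operatorname{tr}Q+\operatorname{tr}PQ^T$. We have $\dot A=\eta\{B,U\}-\eta\{K,A\}$, whose derivative with respect to $A$ is
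$$X\mapsto-\eta(BXBU+UBXB)-\eta\{K,X\}.$$
The divergence of the flow in the variables $(G,A)$ is therefore
$$\operatorname{div}=r(b-d)-\eta\big[b\langle Z,G\rangle+\|Z\|^2+(d+1)\tau\big].$$

Let $\mathcal S$ be one of the invariant sets in Lemma 1(a). The time-$n$ map is injective and has Jacobian $\exp\int_0^n\operatorname{div}\,dt$. The integral of this Jacobian over $\mathcal S$ is at most $\operatorname{vol}\mathcal S$. By Markov's inequality and the Borel–Cantelli lemma, almost every point of $\mathcal S$ satisfies
$$\int_0^n\operatorname{div}\,dt\le2\log n\quad\text{for all large }n.$$
Together with $\overline{\|Z\|^2}\le\tau+o(1)$, this gives (4). Finally, $H\mapsto HH^T$ is a submersion on invertible matrices, so preimages of null sets are null. ∎

Along a convergent trajectory, we will show that $b\to\infty$ while $\langle Z,G\rangle$ averages to at most $\tau_r$. This conflicts with (4) when $\eta\tau_r<r$.

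**Theorem 1.** *If $\eta\tau_r<r$, then for almost every initialization the generated covariance $U(t)$ has no limit as $t\to\infty$.*

The threshold cannot be raised by any constant factor, whatever $r$ and $d$ are.

**Proposition 1.** *If $K=I$, $\eta>1$ and $G(0)$ has rank $r$, then $U(t)$ and $A(t)$ converge to the same rank-$r$ orthogonal projection. In particular, the generated distribution converges to a PCA solution.*

Thus a full-rank discriminator can converge to a low-rank one. Whether it does depends on the learning rates, which the informal argument in [1] does not take into account.

## 4 What the Generator Learns

The next result holds for every covariance and every rank $r<d$.

**Theorem 2.** *There are $\eta_0,C>0$, depending only on $K$, such that for $0<\eta\le\eta_0$ and almost every initialization,*
$$\limsup_{T\to\infty}\Big(\|\overline U-K\|+\overline{\|A-I\|^2}+|\overline J|\Big)\le C\eta\tag{5}$$
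*and*
$$\liminf_{T\to\infty}\overline{\mathcal E}\ \ge\ \tau-\tau_r+(\sqrt\tau-\sqrt{\tau_r})^2-C\eta.\tag{6}$$

By (5), samples pooled over the training run have nearly the correct full-rank covariance. The training objective averages to nearly zero, although its min-max value is $\tau-\tau_r$. At any one time, however, all the generator's variance lies in $r$ directions. The leading term in (6) is $2\tau-2\sqrt{\tau\tau_r}$. If $\tau_r<\tau/4$, this exceeds the error of $G=0$.

The words "almost every" are needed. If $A(0)=I$ and $U(0)$ is a PCA solution, then $G$ never moves.

The proof has two halves. Lemma 2 gives $\overline{\operatorname{tr}A^{-1}}\le d+O(\eta)$. We then bound $\overline{\operatorname{tr}A}$ by following the resolvent of $\Gamma$. Since $A+A^{-1}\succeq2I$, with equality only at $A=I$, the two bounds force $A$ to be near $I$ on average.

## 5 An Exact Solution

For $K=I$, the covariance treated in [1, Theorem 4], the rank-one flow can be analyzed for every $\eta<1$. Call $g$ *cyclic* for $A$ if $g,Ag,\dots,A^{d-1}g$ span $\mathbb R^d$. Almost every initialization has this property.

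**Theorem 3.** *Let $K=I$, $r=1$ and $0<\eta<1$, and write $G=g$. If $g(0)$ is cyclic for $A(0)$, then*
$$\|g\|^2\to\frac d{1+\eta(d-1)},\qquad \Big\|\frac{\mathrm d}{\mathrm dt}\frac g{\|g\|}\Big\|\to\sqrt{\eta(d-1)}.$$
*Consequently,*
$$\mathcal E(g)\to d-1+\bigg(\sqrt{\frac d{1+\eta(d-1)}}-1\bigg)^2.$$

The excess over PCA vanishes as $\eta\uparrow1$. As $\eta\downarrow0$, the error tends to the leading term of (6). The limiting variance falls short of $\tau=d$ by an amount of order $\eta$, so the rate in (5) is also optimal.

To prove the theorem, we pass to an orthonormal frame that moves with $g$. In that frame the flow becomes a predator–prey chain with $2d-1$ species, coupled to one scalar variable. The chain has a unique positive rest point, at which the frame rotates uniformly. We construct a Lyapunov function showing that this rest point attracts every positive solution.

## 6 Discussion

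The quadratic GAN has the right min-max solution, but below full rank, training with a slow discriminator almost never finds it. The generator instead matches the data over time. Neither the averaged objective nor the pooled covariance reveals the resulting error.

Our results have three limits. They concern the continuous-time flow, as does the stability proof in [1]. We have shown the threshold $\eta=r/\tau_r$ to be exact only when $K$ is a multiple of the identity, and we do not know whether almost-everywhere nonconvergence extends to all $\eta<1/\lambda_r$. Finally, the exact solution covers only the isotropic rank-one case. In the other cases, Theorem 2 describes time averages but does not identify the attractor.

## Appendix A: Proofs

Put $\Delta=A-I$ and $E=\eta u+\frac12\|\Delta\|^2$. Substituting $G=AZ$ in (3) gives
$$\frac1\eta\frac{\mathrm d}{\mathrm dt}\Big(\eta U+\tfrac12\Delta^2\Big)=\tfrac12[\Delta,[\Delta,ZZ^T]]-\{K,\Delta\}-\tfrac12\{\Delta,\{K,\Delta\}\},\tag{7}$$
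where $[\cdot,\cdot]$ is the commutator. Taking traces,
$$\dot E=-2\eta\operatorname{tr}KA\Delta.\tag{8}$$
For a scalar $C^1$ function $F$, (3) also gives
$$\frac{\mathrm d}{\mathrm dt}\operatorname{tr}F(A)=2\eta\operatorname{tr}\big[AF'(A)(ZZ^T-K)\big].\tag{9}$$

### A.1 Proof of Lemma 1

(a) Let
$$Q=2\eta u+\tfrac12\|A-2I\|^2=E-\operatorname{tr}\Gamma+\tfrac{3d}2.$$
By (3), (8) and $A(A-2I)\succeq\frac12(A-2I)^2-2I$,
$$\dot Q=-2\eta\big[\operatorname{tr}KA(A-2I)+u\big]\le-\min(1,2\eta\lambda_d)\,Q+4\eta\tau.$$
Hence the bounded open sets $\{Q<n\}$ are forward invariant for all large $n$. If $\eta\le1/(2\lambda_d)$, then $\limsup Q\le2\tau/\lambda_d$.

By (9), $\frac{\mathrm d}{\mathrm dt}\log\det A\ge-2\eta\tau$. Since $A$ is bounded, it cannot become singular in finite time. Solutions are therefore global.

(b) Apply (9) to $F(a)=\int_1^af(x)\,dx/x$. This function is nondecreasing, so $\operatorname{tr}F(A)$ is bounded above along the trajectory. Integrate and divide by $T$.

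(c) By (9) with $F(a)=1/a$, we have $\dot b\le2\eta\lambda_1b$. Since $|\dot b|=2\dot b_+-\dot b$,
$$b(T)+\int_s^T|\dot b|\,dt\le b(s)+4\eta\lambda_1\int_s^Tb\,dt.$$
The claim follows by integration by parts. ∎

### A.2 Proof of Theorem 1

Suppose $U\to U_\infty$. We show that (4) fails.

By (3),
$$\dot\Gamma+\eta\{K,\Gamma\}=\eta\big(2U-\eta\{K,U\}\big).\tag{10}$$
This is a stable linear equation with convergent input. Thus $\Gamma$ converges, and $A\to A_\infty$ with
$$\{K,A_\infty\}=2U_\infty.\tag{11}$$
Let $\mathcal V$ be the range of $U_\infty$, so $\dim\mathcal V\le r$. We claim that $A_\infty$ is the orthogonal projection onto $\mathcal V$.

By Lemma 1(b), the averages $\overline{ZG^T}$ are bounded. Let $M$ be a limit point. Averaging $AZG^T=U$ and the equation for $\dot U$, and using Cauchy–Schwarz, we obtain
$$A_\infty M=U_\infty,\qquad M+M^T=2U_\infty.$$
For $v\perp\mathcal V$ we have $G^Tv\to0$. Hence $Mv=0$, and then $M^Tv=0$. So $M$ maps $\mathcal V$ into itself. It is invertible there because its symmetric part is positive definite there.

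It follows that $A_\infty$ restricts to an invertible map $A_{\mathcal V}$ of $\mathcal V$, and that $\{A_{\mathcal V}^{-1}-I,U_\infty\}=0$ on $\mathcal V$. The map $X\mapsto\{X,P\}$ is injective when $P\succ0$, so $A_{\mathcal V}=I$. Being symmetric, $A_\infty$ also preserves $\mathcal V^\perp$. Compressing (11) to $\mathcal V^\perp$ shows in the same way that $A_\infty$ vanishes there. This proves the claim.

As $r<d$, we conclude that $b\to\infty$. By (11), $u\to u_\infty=\operatorname{tr}KA_\infty\le\tau_r$.

Given $\delta>0$, choose $s$ such that $|u-u_\infty|\le\delta$ after time $s$. Use $\langle Z,G\rangle=u+\dot u/2$ and apply Lemma 1(c) to $\varphi=u-u_\infty$:
$$\int_s^Tb\big(r-\eta\langle Z,G\rangle\big)dt\ge\big(r-\eta\tau_r-\eta\delta-2\eta^2\lambda_1\delta\big)\int_s^Tb\,dt-\eta\delta\,b(s).$$
For small $\delta$ the coefficient is positive. Since $b\to\infty$, the left side of (4) tends to infinity. By Lemma 2, this happens only for a null set of initializations. ∎

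### A.3 Proof of Proposition 1

For $K=I$, solving (10) gives
$$0\prec A(t)=\eta U(t)+e^{-2\eta t}\Gamma(0)-2\eta(\eta-1)\int_0^te^{-2\eta(t-s)}U(s)\,ds.\tag{12}$$
The equation $\dot G=(B-I)G$ preserves rank. Let $\Pi(t)$ project onto the range of $G(t)$.

By (12), the $d-r$ smallest eigenvalues of $A$ are $O(e^{-2\eta t})$. Thus $z=e^{2\eta(d-r)t}\det A$ is bounded above, and
$$V=u-\log\det G^TG+\frac{\operatorname{tr}A-\log z}{\eta}$$
is bounded below. From (3) and (9),
$$\dot V=-2\|\dot G\|^2-2\operatorname{tr}\Pi(A+B-2I)-2\operatorname{tr}(I-\Pi)A.$$
Since $A$ is bounded, the last two terms control $\|A-\Pi\|^2=\|(A-I)\Pi\|^2+\|A(I-\Pi)\|^2$. Hence $\dot G$ and $A-\Pi$ are square integrable. Also, $V\le V(0)$ keeps the singular values of $G$ away from zero.

Compress (12) to the range of $I-\Pi(t)$ and take traces. Since $\eta>1$,
$$\int_{t-2}^t\|(I-\Pi(t))G(s)\|^2ds=O(e^{-2\eta t}).$$
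The same bound follows for $\int_{t-2}^t\|\Pi(t)-\Pi(s)\|^2ds$. Comparing overlapping windows gives $\|\Pi(t')-\Pi(t)\|=O(e^{-\eta t})$ for $t'\in[t,t+1]$. So $\Pi$ converges to a rank-$r$ projection $\Pi_\infty$.

Finally, $\dot A=\eta\dot U+2\eta(U-A)$, where $\dot U$ is square integrable and $U-A$ is bounded. Thus $A$ is uniformly continuous, and $A\to\Pi_\infty$. Integrating the same identity over $[t,t+1]$ gives $\int_t^{t+1}(U-A)\to0$. The oscillation of $U$ on this interval tends to zero, so $U\to\Pi_\infty$. ∎

### A.4 Proof of Theorem 2

Fix a trajectory satisfying (4). Constants $C$ depend only on $K$. Constants $C_\varepsilon$ may also depend on a number $\varepsilon\in(0,1)$, which is chosen in Step 4 before $\eta_0$ is fixed. We suppress additive $o(1)$ terms in relations between averages.

Initial time intervals do not affect these relations. So by Lemma 1(a) we may assume $\|A\|+\eta u\le C$ throughout. Define
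$$\langle P,Q\rangle_K=\operatorname{tr}P^TK^{-1}Q,\qquad D=\operatorname{tr}(A+B-2I)=\operatorname{tr}\Delta^2B.$$
Then $\|\Delta\|^2\le CD$. Averaging the equation for $\dot\Gamma$ gives
$$\overline U=K+\tfrac12\{K,\overline\Delta\},\qquad \overline{\|G\|_K^2}=\overline{\operatorname{tr}A},\qquad\overline u\le C.\tag{13}$$

**Step 1: the average of $\operatorname{tr}B$.** We have
$$\eta\langle Z,G\rangle=\tfrac12\tfrac{\mathrm d}{\mathrm dt}\operatorname{tr}A+\eta\operatorname{tr}KA.$$
Lemma 1(c) with $\varphi=\operatorname{tr}A$ gives $\eta\,\overline{b\langle Z,G\rangle}\le C\eta\,\overline b$. Substituting in (4), for small $\eta$ we get
$$\overline b\le d+C\eta.\tag{14}$$
Since $b>0$, this extends from integer to real $T$. In particular, $\overline D$ is bounded.

**Step 2: a weighted bound.** By (3) and (8),
$$\frac1{2\eta}\frac{\mathrm d}{\mathrm dt}\big[E(\operatorname{tr}\Gamma-d)\big]=Eu-E\operatorname{tr}KA-(\operatorname{tr}\Delta-\eta u)\operatorname{tr}KA\Delta.$$
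The last two terms are at most $CE$ in absolute value, and the left side averages to zero. Therefore
$$\overline{\|\Delta\|^2u}\le2\,\overline{Eu}\le C\,\overline E\le C(\overline D+\eta).\tag{15}$$

**Step 3: a resolvent inequality.** We have
$$2U-\eta\{K,U\}=2(I-\tfrac\eta2K)U(I-\tfrac\eta2K)-\tfrac{\eta^2}2KUK\succeq-C\eta I.$$
Solving (10) therefore shows that eventually $\Gamma\succeq-C\eta I$. For $\eta$ small in terms of $\varepsilon$, we may assume
$$R:=\Gamma+\varepsilon I\succeq\tfrac\varepsilon2I.$$
Let $B_\varepsilon=(A+\varepsilon I)^{-1}=(R+\eta GG^T)^{-1}$. Then
$$\|R^{-1}-B_\varepsilon\|\le C_\varepsilon\eta u,\qquad B_\varepsilon G=R^{-1}G\,(I+\eta G^TR^{-1}G)^{-1}.$$
The last factor is a contraction acting on the right. So, whatever $K$ is,
$$\|B_\varepsilon G\|_K\le\|R^{-1}G\|_K.\tag{16}$$

By (3),
$$\frac1{2\eta}\frac{\mathrm d}{\mathrm dt}\operatorname{tr}K^{-1}R^{-1}=-\|R^{-1}G\|_K^2+\tfrac12\operatorname{tr}K^{-1}R^{-1}\{K,A\}R^{-1}.\tag{17}$$
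Replacing $R^{-1}$ by $B_\varepsilon$ in the last term changes it by at most $C_\varepsilon\eta u$. As $AB_\varepsilon=I-\varepsilon B_\varepsilon$, the resulting term is
$$\operatorname{tr}B_\varepsilon-\varepsilon\operatorname{tr}K^{-1}B_\varepsilon KB_\varepsilon\le\operatorname{tr}B_\varepsilon-\varepsilon\operatorname{tr}B_\varepsilon^2=\operatorname{tr}AB_\varepsilon^2.$$
The inequality follows from $\lambda_i/\lambda_j+\lambda_j/\lambda_i\ge2$ in an eigenbasis of $K$. Averaging (17) and using (13) and (16),
$$\overline{\|B_\varepsilon G\|_K^2}\le\overline{\operatorname{tr}AB_\varepsilon^2}+C_\varepsilon\eta.$$

For $a>0$,
$$\frac{(1+\varepsilon)^2a}{(a+\varepsilon)^2}\le1+\frac{1-\varepsilon}{1+\varepsilon}\Big(\frac1a-1\Big).$$
Indeed, the difference of the two sides, multiplied by $(1+\varepsilon)a(a+\varepsilon)^2$, equals $(a-1)^2\big(2\varepsilon a+\varepsilon^2(1-\varepsilon)\big)$. Put $\tilde Z=(1+\varepsilon)B_\varepsilon G$. Using (14), we obtain
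$$\overline{\|\tilde Z\|_K^2}\le d+C_\varepsilon\eta.\tag{18}$$

**Step 4: the average of $\operatorname{tr}A$.** Since $G=AZ$,
$$(1+\varepsilon)(\tilde Z-G)=\dot G-\varepsilon\Delta^2B_\varepsilon Z.$$
The inequality $\|\tilde Z\|_K^2\ge\|G\|_K^2+2\langle\tilde Z-G,G\rangle_K$ thus reads
$$\|\tilde Z\|_K^2\ge\|G\|_K^2+\frac1{1+\varepsilon}\Big[\frac{\mathrm d}{\mathrm dt}\|G\|_K^2-2\big\langle\varepsilon\Delta B_\varepsilon Z,\ \Delta K^{-1}G\big\rangle\Big].\tag{19}$$
Apply Lemma 1(b) with
$$f(a)=\frac{\varepsilon^2(a-1)^2}{(a+\varepsilon)^2}\le\frac{\varepsilon(a-1)^2}{4a}.$$
This gives $\overline{\|\varepsilon\Delta B_\varepsilon Z\|^2}\le C\varepsilon\overline D$. Average (19), and use Cauchy–Schwarz, (13), (15) and (18):
$$\overline{\operatorname{tr}A}\le d+C_\varepsilon\eta+C\sqrt\varepsilon\,(\overline D+\eta).$$
Adding (14) yields $\overline D\le C_\varepsilon\eta+C\sqrt\varepsilon\,(\overline D+\eta)$. Fix $\varepsilon$ so that $C\sqrt\varepsilon\le\frac12$. Then $\overline D\le C\eta$, and by (15),
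$$\overline{\|\Delta\|^2(1+u)}\le C\eta.\tag{20}$$

**Step 5: conclusion.** Averaging (7) gives
$$\|\{K,\overline\Delta\}\|\le C\,\overline{\|\Delta\|^2(1+\|Z\|^2)}.$$
Since $Z=G-\Delta Z$, we have $\|Z\|^2\le2u+2\|\Delta Z\|^2$. Lemma 1(b) gives $\overline{\|\Delta Z\|^2}\le\lambda_1\overline{\|\Delta\|^2}$. With (20) and $\|\Delta\|\le C$, it follows that $\|\{K,\overline\Delta\}\|\le C\eta$.

By (13), $\|\overline U-K\|\le C\eta$. Since $J=-\operatorname{tr}K\Delta-\dot u/2$, also $|\overline J|\le C\eta$. This proves (5). The right side of (2) is convex in $u$, and $|\overline u-\tau|\le C\eta$. Jensen's inequality gives (6). ∎

### A.5 Proof of Theorem 3

**Step 1: $\Gamma$ becomes positive definite.** Let $\sigma=1-\eta g^TBg$. Then $\Gamma\succ0$ exactly when $\sigma>0$. By (1) and (3),
$$\dot\sigma=-2\eta\sigma\|Z\|^2+2(1-\eta)(1-\sigma).$$
This is at least $2(1-\eta)$ whenever $\sigma\le0$. So $\sigma>0$ on some open time interval.

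The function $\det[g,Ag,\dots,A^{d-1}g]$ is analytic in time and nonzero at time zero. We can therefore restart the flow at a time when $\Gamma\succ0$ and $g$ is cyclic for $A$. Since $A-\Gamma=\eta gg^T$, the vector $g$ is then also cyclic for $\Gamma$ and for $M=\Gamma^{-1}$.

Put $p=\eta g^TMg$ and $q=1+p$. Then $Bg=Mg/q$, and the flow becomes
$$\dot g=(M/q-I)g,\qquad \dot M=2\eta M-2\eta(1-\eta)Mgg^TM.\tag{21}$$

**Step 2: reduction to a chain.** Gram–Schmidt applied to $g,Mg,M^2g,\dots$ gives an orthogonal matrix $O$ such that $g=\sqrt u\,Oe_1$ and $S=O^TMO$ is tridiagonal with positive off-diagonal entries. Write $S=LL^T$, where $L$ is lower bidiagonal with positive entries
$$L_{ii}=\sqrt{x_{2i-1}},\qquad L_{i+1,i}=\sqrt{x_{2i}}.$$
Set $x_0=x_{2d}=0$. Then
$$S_{ii}=x_{2i-2}+x_{2i-1},\qquad S_{i+1,i}^2=x_{2i-1}x_{2i},\qquad p=\eta ux_1.$$
We claim that, for $1\le j\le2d-1$,
$$\frac{\dot x_j}{2x_j}=\frac{x_{j+1}-x_{j-1}}q+\eta-(1-\eta)p\,\mathbf 1_{j\le2},\qquad \frac{\dot p}{2p}=\frac{x_1+x_2}q-(1-\eta)q.\tag{22}$$

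To verify this, solve (22) from the given initial values, and define $L$, $S$ and $u$ by the formulas above. Let $\Omega$ be the skew-symmetric matrix with the same strictly lower part as $S$. Let $O$ solve $\dot O=O\Omega/q$. The commutator $[S,\Omega]$ is symmetric and tridiagonal, with
$$[S,\Omega]_{ii}=2(S_{i+1,i}^2-S_{i,i-1}^2),\qquad[S,\Omega]_{i+1,i}=S_{i+1,i}(S_{i+1,i+1}-S_{ii}).$$
Comparing entries, (22) gives
$$\dot S=\frac{[S,\Omega]}q+2\eta S-2(1-\eta)p\,(Le_1)(Le_1)^T,\qquad\frac{\dot u}{2u}=\frac{x_1}q-1.$$
Now $Se_1=\sqrt{x_1}\,Le_1=x_1e_1+\Omega e_1$. It follows that $g=\sqrt u\,Oe_1$ and $M=OSO^T$ solve (21). By uniqueness, (22) describes the trajectory as long as its solution stays in the open positive orthant. Step 3 shows that this holds for all time.

System (22) has exactly one positive rest point. The equations with odd $j\ge3$ give $x_{2i}=(d-i)\eta q$. The equation with $j=1$ then determines $p$, the equation for $p$ determines $x_1$, and those with even $j$ determine the rest. The result is
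$$p_*=\frac{\eta d}{1-\eta},\qquad q_*=\frac{1+\eta(d-1)}{1-\eta},\qquad x_j^*=c_jq_*,$$
where
$$c_1=1,\qquad c_{2i}=(d-i)\eta,\qquad c_{2i+1}=1+(d-i)\eta\qquad(1\le i\le d-1).$$

**Step 3: a Lyapunov function.** Put $\alpha=(1-\eta)^2/\eta$ and define
$$\Theta=\sum_jx_j+\frac{1-\eta}2q^2,\qquad h(s)=\frac{1-\eta}2s^2+\alpha s^2(s-1),\qquad\Lambda=\sum_jc_j\log x_j+\eta d\log p.$$
The quadratic terms in $\sum_j\dot x_j$ telescope, and (22) gives
$$\dot\Theta=2\eta\big(\Theta-h(q)\big).\tag{23}$$

With $c_0=c_{2d}=0$, the rest point equations say that $c_{j-1}-c_{j+1}=\eta-\eta d\,\mathbf 1_{j\le2}$. Summation by parts then gives
$$\tfrac12\dot\Lambda=\frac\eta q\sum_jx_j-(1-\eta)(c_1+c_2+\eta d)\,q+\text{const}.$$
Equivalently, for a constant $m_0$,
$$\dot\Lambda=2\eta\Big(\frac\Theta q-mq-m_0\Big),\qquad m=\frac{1-\eta}\eta\Big(1+2\eta d-\frac\eta2\Big)>0.\tag{24}$$

At the rest point, $\Theta=h(q_*)$ and $\dot\Lambda=0$. So the quadratic polynomial $h(s)/s-ms-m_0$ vanishes at $q_*$. Its derivative there is $\frac{1-\eta}2+\alpha(2q_*-1)-m=0$. Hence
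$$h(s)/s-ms-m_0=\alpha(s-q_*)^2.\tag{25}$$

On $[1,\infty)$ the function $h$ is increasing and convex, and $\Theta>h(1)$. Define $v>1$ by $h(v)=\Theta$, and set
$$\Psi(v)=\int_1^v\Big(m+\frac{h(s)}{s^2}\Big)ds,\qquad V=\Psi(v)-\Lambda.$$
By (23) and convexity,
$$\dot v=2\eta\,\frac{h(v)-h(q)}{h'(v)}\le-2\eta(q-v).$$
By (24), (25) and the identity $\frac1q=\frac1v-\frac{q-v}{v^2}+\frac{(q-v)^2}{qv^2}$,
$$\frac{\dot\Lambda}{2\eta}=\alpha(v-q_*)^2-\Psi'(v)(q-v)+\frac{h(v)(q-v)^2}{qv^2}.$$
Since $\Psi'>0$, these combine to
$$\dot V\le-2\eta\Big[\alpha(v-q_*)^2+\frac{h(v)(q-v)^2}{qv^2}\Big].\tag{26}$$

We have $\Psi(v)\ge m(v-1)$. Since $h$ is cubic, $v\ge c\max(p,x_1,\dots,x_{2d-1})^{1/3}$ for some $c>0$. Moreover, $\Lambda$ is a combination of the logarithms of these variables with positive coefficients. So the sublevel sets of $V$ are compact subsets of the open orthant, and the solution stays in one of them for all time.

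**Step 4: convergence.** By LaSalle's invariance principle, the limit set of the solution consists of trajectories on which $V$ is constant. By (26), $q\equiv q_*$ on such a trajectory. The equation for $p$ then shows that $x_1+x_2$ is constant.

Put $s_i=x_{2i-1}+x_{2i}$ and $\pi_i=x_{2i}x_{2i+1}$, with $\pi_0=0$. When $p$ is constant, (22) gives, for $1\le i\le d-1$,
$$\frac{\dot s_i}2=\frac{\pi_i-\pi_{i-1}}{q_*}+\text{const}\cdot s_i,\qquad\frac{\dot\pi_i}{2\pi_i}=\frac{s_{i+1}-s_i}{q_*}+\text{const}.$$
Thus $s_1,\pi_1,s_2,\dots,\pi_{d-1},s_d$ are constant, one after another. Since $s_d=x_{2d-1}$, working backwards shows that every $x_j$ is constant. The limit set is therefore the unique rest point.

Consequently,
$$\|g\|^2=\frac p{\eta x_1}\to\frac{p_*}{\eta q_*}=\frac d{1+\eta(d-1)},$$
$$\Big\|\frac{\mathrm d}{\mathrm dt}\frac g{\|g\|}\Big\|=\|\dot Oe_1\|=\frac{\sqrt{x_1x_2}}q\to\sqrt{\eta(d-1)}.$$
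For $K=I$ we have $\mathcal E(g)=d-1+(\|g\|-1)^2$, which gives the stated limit of the error. ∎
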